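# Likelihood ratio bands and the asymptotic minimax constant for sup-norm loss in density estimation

Claude

*Autonomous unpublished manuscript*

We show that the likelihood ratio method attains the exact minimax constant for density estimation in the uniform norm. Inverting the profile likelihood over a Hölder class, with an explicit critical value, gives an honest confidence band. Its width and the risk of its centre are asymptotically minimax when the radius of the model decreases slowly to that of the class. The maximum likelihood estimator itself is not minimax: its efficiency is $2^{-d/\beta}$ for smoothness $\beta$ in dimension $d$. These results hold for all $\beta>0$ on the interval and for $\beta>d/2$ on the cube. We also find the minimax constant on the cube for all $\beta$ and $d$; it is determined by the edges.

*Keywords:* confidence band; exact constant; maximum likelihood; optimal recovery; optimal transport; uniform norm risk

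## 1. Introduction and main results

The exact asymptotics of the minimax sup-norm risk over a Hölder class is known for regression (Korostelev 1993), for white noise (Donoho 1994) and for densities on an interval (Korostelev and Nussbaum 1999). These constants play the part of Fisher's bound in parametric models. That bound comes with a method: likelihood attains it and, by Wilks' theorem, gives confidence sets of optimal size. The sup-norm constants have instead been attained by kernels derived from an optimal recovery problem, whose solution is known in closed form only for $\beta\le1$ and $\beta=2$ (cf. Leonov 1997). This paper determines what likelihood achieves.

Let $X_1,\dots,X_n$ be independent with density $f$ on $\mathcal X=[0,1]^d$. Write $\beta=m+\alpha$ with an integer $m\ge0$ and $0<\alpha\le1$. With Euclidean norms, put
$$[g]=\sup_{x\ne y}\frac{|D^mg(x)-D^mg(y)|}{|x-y|^{\alpha}} .$$
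Let $\Sigma(\beta,L)$ be the set of densities with $[g]\le L$. For $0\le b<1$, let $\Sigma(\beta,L,b)$ be its subset where $g\ge b$. Set
$$\rho=\frac{\beta}{2\beta+d},\qquad \Delta_n=\frac{\log n}{n},\qquad h_n=\Delta_n^{1/(2\beta+d)},\qquad \psi_n=h_n^\beta .$$
The loss function $w$ is continuous, increasing and polynomially bounded, with $w(0)=0$. The maximal risk of an estimator $\tilde f_n$ is
$$r_n(\tilde f_n)=\sup_{f\in\Sigma(\beta,L,b)}\mathrm E_f\,w(\psi_n^{-1}\|\tilde f_n-f\|_\infty).\tag{1}$$

Let $B_*$ be the maximum of $\|f\|_\infty$ over $\Sigma(\beta,L,b)$. For $k=0,\dots,d$ consider the optimal recovery problem
$$A_k=\sup\{\|g\|_\infty:\ [g]\le1,\ \|g\|_2\le1\}\tag{2}$$
for functions on $\mathcal D_k=\mathbb R^k\times[0,\infty)^{d-k}$. Define
$$C(\Lambda,\epsilon)=\max_{0\le k\le d}A_k\Big\{2B_*\Lambda^{d/\beta}\Big(\frac{k}{2\beta+d}+\epsilon\Big)\Big\}^{\rho}.$$
For $\epsilon=0$ the maximum is attained at $k=1$ (Lemma A.3), so that
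$$C:=C(L,0)=A_1\Big(\frac{2B_*L^{d/\beta}}{2\beta+d}\Big)^{\rho}.\tag{3}$$
For $d=1$, $b=0$ this is the constant of Korostelev and Nussbaum (1999).

Fix $R>L$ and $\epsilon>0$. Let $\ell_n(g)=\sum_i\log g(X_i)$, and let $\hat f_n$ be any measurable maximizer of $\ell_n$ over $\Sigma(\beta,R)$. The *likelihood ratio band* consists of the intervals
$$I_n(x)=\{g(x):\ g\in\Sigma(\beta,R),\ \ell_n(\hat f_n)-\ell_n(g)\le t_n(x)+\epsilon\log n\},\tag{4}$$
where
$$t_n(x)=\sum_{i=1}^d\log\big(1+h_n^{-1}\min(x_i,1-x_i)\big).$$
In the interior, $t_n(x)\sim d(2\beta+d)^{-1}\log n$. The endpoints of $I_n(x)$ are values of convex programs. No kernel, bias correction or variance estimate is used, and neither $A_k$ nor $B_*$ has to be known. Our results on likelihood require
$$d=1\qquad\text{or}\qquad\beta>d/2.\tag{5}$$

**Theorem 1.** *Assume (5) and $b>0$. With probability tending to 1, uniformly in $f\in\Sigma(\beta,L,b)$:*

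(i) *$f(x)\in I_n(x)$ for all $x\in\mathcal X$;*

(ii) *the half-length of $I_n(x)$ is at most $(C(R,\epsilon)+o(1))\psi_n$ for all $x\in\mathcal X$;*

(iii) *on any fixed compact subset of the open cube, the half-length is at most*
$$A_d\Big\{2f(x)R^{d/\beta}\Big(\frac d{2\beta+d}+\epsilon\Big)\Big\}^\rho\psi_n(1+o(1)).$$

**Theorem 2.** *For all $\beta>0$, $d\ge1$, $L>0$ and $0\le b<1$,*
$$\lim_{n\to\infty}\ \inf_{\tilde f_n}r_n(\tilde f_n)=w(C).$$
*Any band of half-length at most $C'\psi_n$, $C'<C$, has minimal coverage probability tending to 0. Under (5) and for $b>0$, the centre of the band (4) attains $w(C)$ if $R\downarrow L$ and $\epsilon\downarrow0$ sufficiently slowly.*

For $b=0$ the same procedure attains $w(C)$ after a vanishing fraction of the observations is replaced by uniform ones.

**Theorem 3.** *Assume (5) and $b>0$. Then*
$$\lim_{n\to\infty}r_n(\hat f_n)=w\big((1+R/L)^{d/(2\beta+d)}C\big).$$
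*Moreover, $\tilde f_n=\hat f_n$ satisfies*
$$\sup_{f\in\Sigma(\beta,L,b)}\ \sup_{x}\ P_f(|\tilde f_n(x)-f(x)|>\delta\psi_n)\to0\quad\text{for all }\delta>0,\tag{6}$$
*and every estimator with property (6) has $\liminf r_n(\tilde f_n)\ge w(2^{d/(2\beta+d)}C)$.*

Thus, as $R\downarrow L$, the maximizer of the likelihood needs $2^{d/\beta}$ times as many observations as the centre of the band. For Lipschitz densities on the interval its efficiency is $\frac12$. No estimator with the optimal pointwise rate $n^{-\rho}$ does better.

Maximum likelihood over smoothness classes has mostly been studied in integral norms (van de Geer 1993; Birgé and Massart 1993; Nickl 2007; Gach and Pötscher 2011). Interpolation from the optimal $L_2$-rate gives only $n^{-2\rho^2}$ in the sup-norm. For $d=1$, $\beta\le\frac12$ the entropy integral diverges, and entropy bounds miss even the $L_2$-rate. Optimal sup-norm rates are known for log-concave densities (Dümbgen and Rufibach 2009) and for Lipschitz least squares in low dimension (arXiv:2612.09358). Both works compare the optimizer with a local modification of it, as we do. Neither gives exact constants or treats likelihood ratios.

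Pointwise likelihood ratio intervals for monotone functions are due to Banerjee and Wellner (2001). Hall and Owen (1993) apply empirical likelihood to a kernel estimator. The sharp bands of Dümbgen (2003) and Gaïffas (2007) rest on optimal recovery kernels. Multivariate constants for white noise and smoothness at most 1 were studied by Bertin (2004). For $d\ge3$ the constant (3) strictly exceeds the interior term $k=d$, by a factor of at least $(2^{d-1}/d)^\rho$.

Sections 2 and 3 contain the upper and lower bounds. The main step is to move $\hat f_n$ to the true value at $x$, inside the model, at a cost of at most $t_n(x)+o(\log n)$ in log-likelihood. For $\beta\le\frac12$ this must be done without losing the fit of $\hat f_n$ to the data at fine scales, and there we use transport with concave cost. We make no claim about likelihood when $R=L$ exactly, or when (5) fails.

## 2. Upper asymptotic bounds

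In this section $b>0$, $f\in\Sigma(\beta,L,b)$, and $n$ is large. The letters $c,c'$ denote positive constants. All $o(\cdot)$ terms are uniform in $f$, in $x$ and over the events considered. Let $\mathbb P_n$ be the empirical measure and $\nu_n=\mathbb P_n-f\,\mathrm dx$. We write $\nu_n(v)=\int v\,\mathrm d\nu_n$, and similarly for other measures. Note that $h_n^d\psi_n^2=\Delta_n$.

For a dyadic cube $Q$ of side $s$ and volume $|Q|$, let $v_Q$ be the Taylor polynomial of degree $m$ of $v$ at the centre. Put $\|v\|_Q=\sup_Q|v|+s^\beta[v]_Q$, where $[v]_Q$ is the seminorm on $Q$. By Lemma A.1, $\|uv\|_Q\le c\|u\|_Q\|v\|_Q$. Define
$$\zeta_n(s)=\Delta_n^{1/2}\sum_r r^{\beta-d/2},$$
the sum extending over dyadic $r\in[\Delta_n^{1/d},s]$. Then $\zeta_n:=\zeta_n(1)\le c\Delta_n^{\min(1/2,\beta/d)}\log n=o(\psi_n)$.

**Lemma 1.** *For any $a>0$ there are events $\mathcal A_n$ with $P_f(\mathcal A_n)\ge1-n^{-a}$ on which the following holds. For all dyadic cubes with $|Q|=s^d\ge\Delta_n$, all polynomials $q$ of degree at most $m$, and all $v$,*
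$$|\nu_n(q1_Q)|\le c\sup_Q|q|\,(|Q|\Delta_n)^{1/2},\qquad |\nu_n((v-v_Q)1_Q)|\le c[v]_Q|Q|\zeta_n(s).\tag{7}$$
*In particular, $|\nu_n(v)|\le c\|v\|_{\mathcal X}\zeta_n$. If $d=1$ and $\beta<1$, then for all $r\ge\Delta_n$ and all intervals $I$ of length at most $r$,*
$$|\nu_n(v1_I)|\le c\sup_I|v|\,(r\Delta_n)^{1/2}+c[v]r\zeta_n.\tag{8}$$

***Proof.*** There are at most $2n$ such cubes. Bernstein's inequality, applied to the rescaled monomials on each of them, gives the first bound in (7).

For the second, telescope the piecewise Taylor approximations of $v$ on the dyadic partitions of $Q$. The difference at side $r$ is a piecewise polynomial bounded by $c[v]_Qr^\beta$. It contributes at most $c[v]_Qr^\beta(s/r)^d(r^d\Delta_n)^{1/2}$. At the last level $r^d\asymp\Delta_n$. The remainder there contributes at most $c[v]_Qr^\beta|Q|$, which is of the same order.

For (8), split $I$ into dyadic intervals, at most two of each length, and two remainders of length $O(\Delta_n)$. □

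On $\mathcal A_n$ we also have, for any fixed $\eta>0$,
$$\mathbb P_n(Q)=(1+o(1))\int_Qf\quad\text{for all dyadic }Q\text{ of side at least }\eta h_n.\tag{9}$$

**Lemma 2.** *There are $\eta_n\to0$ and events $\mathcal B_n\subset\mathcal A_n$ with $\inf_fP_f(\mathcal B_n)\to1$ on which, for all $x\in\mathcal X$,*
$$|\nu_n(v)|\le\|v\|_2\,\{2f(x)(t_n(x)+\eta_n\log n)/n\}^{1/2}.\tag{10}$$
*Here $v$ is any piecewise polynomial of degree at most $m$, on a dyadic partition of side at least $\eta_nh_n$, which vanishes beyond distance $h_n/\eta_n$ from $x$. At one prescribed non-random point we may replace $t_n(x)$ by 0, uniformly in the choice of that point.*

***Proof.*** First fix $\eta_n=\eta$. Let $x$ range over a dyadic cube of side $\asymp h_n$. On this cube $t_n$ varies by $O(1)$, and on the supports concerned $f$ varies by a factor $1+o(1)$. The functions $v$ lie in a space of bounded dimension, on which $\|v\|_\infty\le ch_n^{-d/2}\|v\|_2$.

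Apply Bernstein's inequality on a sufficiently fine finite net of the unit sphere of this space. Since $h_n^{-d/2}\Delta_n^{1/2}\to0$ and $t_n\le\log n$, the probability that (10) fails on the cube is at most $c\exp(-t_n(x))n^{-\eta/2}$. The sum of $\exp(-t_n(x))$ over the cubes is $O(\log^dn)$. For a single point no summation is needed. Finally let $\eta\to0$ slowly, with $\eta_n\ge1/\log n$. □

From now on write $\hat f=\hat f_n$ and $e=\hat f-f$. Introduce the signed measure
$$\mu=\hat f^{-1}\mathbb P_n-\lambda\,\mathrm dx,\qquad\lambda=\mathbb P_n(1/\hat f).$$

**Lemma 3.** *On $\mathcal A_n$ we have $\|e\|_\infty=o(1)$ and*
$$\mu(v)\ge0\quad\text{whenever }[\hat f-v]\le R.\tag{11}$$
*Furthermore, for all bounded $v$,*
$$\mu(v)=\nu_n(v/\hat f)-\int ve/\hat f+\theta\int v,\qquad0\le\theta=1-\lambda\le c\zeta_n.\tag{12}$$

***Proof.*** The model is convex, so $\mathbb P_n(g/\hat f)\le1$ for all $g\in\Sigma(\beta,R)$. Following van de Geer (1993), use $e/\hat f\le2e/(\hat f+f)$ and $\int e=0$ to obtain
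$$0\le\mathbb P_n\Big(\frac{2e}{\hat f+f}\Big)=\nu_n\Big(\frac{2e}{\hat f+f}\Big)-\int\frac{e^2}{\hat f+f}.$$
As $\hat f+f\ge b$, Lemma 1 gives $\|e\|_2^2\le c\zeta_n$. By Lemma A.1, $\|e\|_\infty=o(1)$, and so $\hat f\ge b/2$.

If $[\hat f-v]\le R$, then $\hat f-t(v-\int v)\in\Sigma(\beta,R)$ for small $t>0$. This proves (11). The identity in (12) is immediate.

Apply (11) to $v=\hat f$ and to $v=\hat f-(R/L)f$. We find $\theta=\mu(\hat f)\ge0$ and $\mu(f)\le(L/R)\theta$. Hence
$$(1-L/R)\theta\le\mu(e)\le\nu_n(e/\hat f)\le c\zeta_n.\qquad\square$$

The next two lemmas provide local modifications of $\hat f$. For $x\in\mathcal X$, $s\le1$ and $T\ge1$, put
$$\chi(y)=\exp\big(1-\{1+|y-x|^2/(Ts)^2\}^{1/2}\big).$$

**Lemma 4.** *There is $T_0=T_0(\beta,d,L,R)$ with the following property. If $[g_0]\le L$, $[g_1]\le R$, and $u=g_1-g_0$ satisfies $\|u\|_\infty\le s^\beta$, then $[g_1-\chi u]\le R$ for $T\ge T_0$.*

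***Proof.*** We have $|D^j\chi|\le c\chi(Ts)^{-j}$. By Lemma A.1, $|D^ju|\le cs^{\beta-j}$ for $j\le m$. Therefore
$$D^m(g_1-\chi u)=(1-\chi)D^mg_1+\chi D^mg_0-E,\qquad|E|+s|DE|\le c\chi s^\alpha/T.$$
Take $y,z$ with $\chi(y)\ge\chi(z)$. Since $\log\chi$ has Lipschitz constant $1/(Ts)$,
$$(\chi(y)-\chi(z))\,|D^mu(z)|\le c\chi(y)\min\{1,|y-z|/(Ts)\}s^\alpha\le c\chi(y)T^{-\alpha}|y-z|^\alpha.$$
The same bound holds for $|E(y)-E(z)|$: use $DE$ if $|y-z|\le s$, and $E$ otherwise. So the increment of $D^m(g_1-\chi u)$ is at most
$$\{R-\chi(y)(R-L-cT^{-\alpha})\}|y-z|^\alpha.\qquad\square$$

For an interval $J$ let $\mu^*(J)$ be the supremum of $|\mu(I)|$ over intervals $I\subset J$, single points included. The following lemma is deterministic. It says that the values of $\hat f$ on a grid can be changed almost as if $\mu$ saw only step functions. Property (a) in the proof is the no-crossing rule for concave costs (McCann 1999).

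**Lemma 5.** *Let $d=1$, $\beta<1$ and $[\hat f-v_0]\le R$. Let $0\le a_0<\dots<a_N\le1$, $J_i=(a_{i-1},a_i)$ and $F=[0,1]\setminus\bigcup_iJ_i$. Put $\bar v=v_0$ on $F$ and $\bar v=v_0(a_i)$ on $J_i$. Then there is a function $v$ with $v=v_0$ on $F$, $[\hat f-v]\le R$, and*
$$\mu(v)\le\mu(\bar v)+c\sum_i|J_i|^\beta\mu^*(J_i),\qquad c=c(\beta,R).\tag{13}$$

***Proof.*** Let $g$ maximize $\mu(g)$ over the compact set where $[g]\le R$ and $g=\hat f-v_0$ on $F$. Put $v=\hat f-g$, so that $[v]\le2R$.

Suppose $[k]\le R$. Truncate $k$ between the smallest and the largest extension of $g|_F$ with seminorm at most $R$. The result is a competitor of $g$, and differs from $k$ by at most $\max_F|k-g|$. Hence
$$\mu(k-g)\le\|\mu\|\max_F|k-g|.$$
By the Hahn–Banach theorem there is a signed measure $\tau$ on $F$ such that $g$ maximizes $\mu'=\mu+\tau$ over all $k$ with $[k]\le R$. In particular, $\mu'$ has total mass zero.

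By the Kantorovich–Rubinstein theorem (Villani 2003, Theorem 1.14), this maximum equals $\int R|x-y|^\beta\,\mathrm d\pi$ for some coupling $\pi$ of the negative and positive parts of $\mu'$. Thus $\pi$ is concentrated on *arcs*, by which we mean pairs $(x,y)$, $x\ne y$, with $g(y)-g(x)=R|x-y|^\beta$. We say that the arc starts at $x$ and ends at $y$. Any two arcs satisfy
$$|x-y|^\beta+|x'-y'|^\beta\le|x-y'|^\beta+|x'-y|^\beta.\tag{14}$$
We need two consequences.

(a) *The open intervals spanned by two arcs are nested or disjoint.* For crossing arcs of equal direction, (14) contradicts strict concavity. For crossing arcs of opposite direction, exchanging the ends shortens both arcs.

(b) *For an interval $I\subset J_i$, the arcs longer than $|I|$ which start in $I$ have $\pi$-mass at most $\mu^*(J_i)$. The same holds for those which end in $I$.*

Indeed, let $x_1\le x_2$ be starting points of two such arcs. We claim that no arc $(x',y')$ has $y'\in[x_1,x_2]$ and $x'\notin[x_1,x_2]$. By symmetry assume $x'<x_1$, and compare with the long arc $(x_1,y_1)$. If $y_1>x_2$, then $x'<x_1\le y'<y_1$, and (14) contradicts strict concavity. If $y_1<x_1$, then $|x_1-y'|$ is smaller than both arc lengths, while $|x'-y_1|$ is at most the larger one. This again contradicts (14).

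So the mass leaving $[x_1,x_2]$ equals $-\mu([x_1,x_2])$. Exhausting the set of starting points proves the first assertion of (b). The second is symmetric.

Now fix a cell $J=J_i=(a,a')$. Call an arc *inner* if both its endpoints lie in $J$, and *outer* if exactly one does. Let $(p,q)$ be the union of the open intervals which are spanned by inner arcs and contain the midpoint of $J$. If there are none, let $p=q$ be the midpoint. By (a), no inner arc has $p$ in its interior, and no outer arc has an endpoint in $(p,q)$.

Put $\phi=v-v(a)$ on $(a,p]$, $\phi=v-v(a')$ on $(p,a')$, and $\phi=0$ off $J$. Then
$$\mu((v-\bar v)1_J)\le2R|J|^\beta\mu^*(J)+\int(\phi(y)-\phi(x))\,\mathrm d\pi.$$
On an inner arc with no endpoint at $p$, the integrand is $\hat f(y)-\hat f(x)-R|x-y|^\beta\le0$. Inner arcs with an endpoint at $p$ have mass at most $\mu^*(J)$, and $|\phi|\le2R|J|^\beta$.

Finally, consider the outer arcs whose endpoint in $J$ is at a distance in $(2^{-j-1}|J|,2^{-j}|J|]$ from $\{a,a'\}$, where $j\ge1$. At this endpoint $|\phi|\le2R(2^{-j}|J|)^\beta$. By (b), these arcs have mass at most $4\mu^*(J)$. Summation over $j$ and over the cells gives (13). □

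Assume (5). Let $x\in\mathcal X$, $s\in[h_n,1]$ and $T\ge T_0$, and let $\omega$ be a constant with $\|e+\omega\|_\infty\le s^\beta$. We construct a function $v$ with
$$[\hat f-v]\le R,\qquad v(x)=e(x)+\omega.\tag{15}$$

*Smooth case, $\beta>d/2$.* Take $v=\chi\cdot(e+\omega)$ and apply Lemma 4 with $g_0=f-\omega$, $g_1=\hat f$.

*Rough case, $d=1$ and $\beta\le\frac12$.* Put
$$u(y)=(R-L)(|y-x|-Ts)_+^\beta,\qquad v_0=\operatorname{sign}(e+\omega)\,(|e+\omega|-u)_+.$$
Then $\hat f-v_0$ is the median of $\hat f$ and $f-\omega\pm u$, so $[\hat f-v_0]\le R$. The function $v_0$ vanishes outside an interval $W\ni x$ of length at most $cs$.

For small fixed $\eta>0$, divide $W$ into at most $c/\eta$ cells of length at most $\eta s$, with $x$ as a division point. Take $v$ and $\bar v$ from Lemma 5. Then (15) holds, and
$$|v-v_0|+|\bar v-v_0|\le c(\eta s)^\beta1_W,\qquad v_0\cdot(e+\omega)\ge v_0^2.\tag{16}$$
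Constants below may depend on $T$, but not on $\eta$.

**Lemma 6.** *Under (5), $\|e\|_\infty\le c\psi_n$ on $\mathcal A_n$.*

***Proof.*** Suppose that $H=\|e\|_\infty=|e(x)|\ge\psi_n$. Use the construction with $s=H^{1/\beta}$, $\omega=0$ and $T=T_0$. Note that $(s^d\Delta_n)^{1/2}\le s^d\psi_n$. By Lemma A.1, $|e|\ge H/2$ on a cube of side $c's$ containing $x$.

In the smooth case, (7) gives $|\nu_n(k1_Q)|\le c\|k\|_Q(|Q|\Delta_n)^{1/2}$ for any $k$. Over the dyadic cubes of side $\asymp s$ we have $\sum_Q\|v/\hat f\|_Q\le cH$. So (11) and (12) yield
$$0\le\mu(v)\le-c'H^2s^d+cHs^d\psi_n.$$

In the rough case, (8) and (12) show that $|\mu(I)+\int_Ie/\hat f|\le cs\psi_n$ for all intervals $I\subset W$. Together with (11), (13) and (16), this gives
$$0\le\mu(v)\le-(c'-c\eta^\beta)H^2s+c\eta^{-1}Hs\psi_n.$$
Choose $\eta$ small. In both cases $H\le c\psi_n$. □

Put $\sigma(x)=\{2f(x)t_n(x)/n\}^{1/2}$, and let $U_N(x)=\{y\in\mathcal X:|y-x|\le Nh_n\}$.

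**Lemma 7.** *Assume (5), and fix $N,\delta>0$. On $\mathcal B_n$, for every $x\in\mathcal X$ and $|\omega|\le\psi_n/\log n$, there is $v$ satisfying (15) and*
$$|v(y)|\le c\psi_n\exp(-c'|y-x|/h_n),\qquad|v-e|\le\delta\psi_n\ \text{ on }U_N(x),\tag{17}$$
$$f(x)\mu(v)\le\sigma(x)\|v\|_2-\|v\|_2^2+\delta\Delta_n.\tag{18}$$

***Proof.*** By Lemma 6 we may take $s=ch_n$ in the construction. Then (17) holds for $T$ large and $\eta$ small. We shall derive (18) from the inequality
$$f(x)\mu(k)\le\sigma(x)\|k\|_2-\int ke+o(\Delta_n)\tag{19}$$
for suitable functions $k$.

In the smooth case put $u=v/\hat f$. Then $\|u\|_Q\le c\psi_n\sup_Q\chi$ on cubes of side $\asymp h_n$. Let $\bar u$ be the piecewise Taylor approximation of $u$ on the dyadic cubes of side $\asymp\eta h_n$ which meet $U_{1/\eta}(x)$, and zero elsewhere. By (7),
$$|\nu_n(u-\bar u)|\le c\Delta_n\{\eta^{\beta-d/2}+\eta^{-d/2}\exp(-c'/\eta)\}.$$
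Also $\|u-\bar u\|_2\le c\Delta_n^{1/2}\{\eta^\beta+\exp(-c'/\eta)\}$. Apply (10) to $\bar u$. As $\eta$ is arbitrary, we obtain $\nu_n(u)\le\sigma(x)\|u\|_2+o(\Delta_n)$.

Since $\hat f=f(x)+o(1)$ within distance $o(1)$ of $x$, (12) now gives (19) for $k=v$. Finally $v\cdot(e+\omega)\ge v^2$ and $\omega\int v=o(\Delta_n)$, which proves (18).

In the rough case, (19) holds for every step function $k$ on $W$ with a bounded number of steps and $|k|\le c\psi_n$. Indeed, by (8), replacing $\hat f$ by $f(x)$ in $\nu_n(k/\hat f)$ costs $o(\Delta_n)$. So does moving the jumps to the dyadic grid of side $\asymp\eta_nh_n$. Then (10) and (12) apply.

First take $k=\psi_n\sum_i\pm1_{I_i}$ with arbitrary intervals $I_i\subset J_i$. This shows that
$$\psi_n\sum_i\mu^*(J_i)\le(c+o(1))\Delta_n,$$
with $c$ independent of $\eta$. Next take $k=\bar v$. By (13) and (16),
$$f(x)\mu(v)\le\sigma(x)\|v\|_2-\|v\|_2^2+(c\eta^\beta+o(1))\Delta_n,$$
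and (18) follows for small $\eta$. □

***Proof of Theorem 1: coverage.*** Work on $\mathcal B_n$. Given $x$, take $v$ from Lemma 7 with $\omega=\operatorname{sign}(e(x))\psi_n/\log n$, and put
$$g=\hat f-v+\int v,\qquad q=(\hat f-g)/\hat f.$$
Then $g\in\Sigma(\beta,R)$, $\|q\|_\infty=o(1)$ and $\mathbb P_n(q)=\mu(v)$.

By Lemma A.1, the oscillation of $v$ on a cube of side $\eta h_n$ is at most $c\eta^{\min(\beta,1)}\psi_n$. Also $|\int v|\le ch_n^d\psi_n$. Hence (9) and (17) give
$$\mathbb P_n(q^2)=\|v\|_2^2/f(x)+o(\Delta_n).\tag{20}$$
Expanding the logarithm and using (18), we obtain
$$\begin{aligned}\ell_n(\hat f)-\ell_n(g)&=-n\,\mathbb P_n\log(1-q)\\&\le\frac n{f(x)}\Big(\sigma(x)\|v\|_2-\frac12\|v\|_2^2\Big)+(\delta/b+o(1))\log n\\&\le t_n(x)+(\delta/b+o(1))\log n.\end{aligned}$$
For $\delta<b\epsilon$ it follows that $g(x)\in I_n(x)$.

Now $g(x)=f(x)-\omega+\int v$, and $\int v=o(\psi_n/\log n)$. So $f(x)$ lies between $g(x)$ and $\hat f(x)$. By concavity of $\ell_n$, the set $I_n(x)$ is an interval. It contains $\hat f(x)$, and hence it contains $f(x)$. □

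***Proof of Theorem 1: width.*** Work on $\mathcal A_n$. Let $g$ be any density admitted in (4), and now put $q=(g-\hat f)/\hat f$. Since $\mathbb P_n(q)\le0$,
$$\mathbb P_n(q-\log(1+q))\le(t_n(x)+\epsilon\log n)/n.\tag{21}$$
The function $q$ is bounded, so $\mathbb P_n((g-\hat f)^2)\le c\Delta_n$. If $\|g-\hat f\|_\infty=s^\beta\ge\psi_n$, then Lemma A.1 and (9) give $s^{2\beta+d}\le c\Delta_n$. Thus $\|g-\hat f\|_\infty\le c\psi_n$.

We may therefore expand the logarithm in (21) and argue as for (20). For every fixed $N$,
$$\int_{U_N(x)}(g-\hat f)^2\le2f(x)(t_n(x)+\epsilon\log n)/n+o(\Delta_n).\tag{22}$$
If $g_1,g_2$ are two such densities, then $(g_1-g_2)/2$ obeys the same bound and has seminorm at most $R$.

Every sequence $x_n$ has a subsequence of some type $k$ in the sense of Lemma A.2. Along it, $t_n(x_n)\le k(2\beta+d)^{-1}\log n+O(1)$. So that lemma yields (ii). In the interior, take $k=d$ and a subsequence on which $f(x_n)$ converges; this yields (iii). □

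***Proof of Theorem 2: upper risk bound.*** Assume first (5) and $b>0$. On $\mathcal B_n$ the error of the centre of the band is at most $(C(R,\epsilon)+o(1))\psi_n$. On $\mathcal A_n$ it is at most $c\psi_n$, by the width bound and Lemma 6. It is always bounded.

Choose $a$ in Lemma 1 so large that $n^{-a}w(c/\psi_n)\to0$. Then $\limsup r_n\le w(C(R,\epsilon))$. A diagonal choice of $R\downarrow L$ and $\epsilon\downarrow0$ gives $w(C)$ and preserves the coverage.

If (5) fails, we use (10) in place of the likelihood. Let $G(x)$ be the set of $g\in\Sigma(\beta,L,b)$ for which (10) holds at $x$ with $f$ replaced by $g$ on both sides. On $\mathcal B_n$ this set contains $f$. For $g_1,g_2\in G(x)$, test with the piecewise Taylor approximation of $(g_1-g_2)/2$ on the cubes of side $\asymp\eta_nh_n$ which meet $U_N(x)$. This gives
$$\int_{U_N(x)}(g_1-g_2)^2/4\le2B_*t_n(x)/n+o(\Delta_n).$$
By Lemma A.2, the midrange of $\{g(x):g\in G(x)\}$ has error at most $(C+o(1))\psi_n$ on $\mathcal B_n$. Define it as 0 if $G(x)$ is empty.

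By (7), the piecewise polynomial projection estimator of side $\asymp h_n$ has error at most $c\psi_n$ on $\mathcal A_n$. It is always $O(h_n^{-d})$. Truncate the midrange to within $c\psi_n$ of this estimator, and conclude as before.

Finally let $b=0$. Replace each observation with probability $b'$ by a uniform one. The new density $(1-b')f+b'$ belongs to $\Sigma(\beta,L,b')$. Estimating it and inverting the affine map gives $\limsup r_n\le w(C/(1-b'))$. Let $b'\to0$ slowly. □

***Proof of Theorem 3: upper risk bound.*** Take $\omega=0$ in Lemma 7. By (11) and (18), $\|v\|_2\le\sigma(x)+(\delta\Delta_n)^{1/2}$. Since $\delta$ is arbitrary, (17) shows that on $\mathcal B_n$, for every $N$,
$$\int_{U_N(x)}e^2\le2f(x)t_n(x)/n+o(\Delta_n).\tag{23}$$
As $[e]\le L+R$, Lemma A.2 gives $\|e\|_\infty\le(C(L+R,0)+o(1))\psi_n$. Here $C(L+R,0)=(1+R/L)^{d/(2\beta+d)}C$. The complement of $\mathcal B_n$ is handled by Lemma 6, as above.

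The proof of (23) uses (10) only at the point $x$. For a non-random $x$ we may therefore replace $t_n(x)$ by 0. Lemma A.2 then yields (6). □

## 3. Lower asymptotic bounds

Here $\beta$ and $d$ are arbitrary, and $0\le b<1$. Fix $\Lambda>0$ and a small $\delta>0$. By Lemma A.4 there is a density $f_*$ with $[f_*]<L$ and $\min f_*>b$, which has the following property. On a neighbourhood $V$ of an inner point of the edge $[0,1]\times\{0\}^{d-1}$, the derivative $D^mf_*$ is constant and $f_*\ge B_*-\delta$.

The same lemma, after rescaling, gives a compactly supported $g$ on $\mathcal D_1$ with $\int g=0$, $[g]<1$ and
$$\Lambda^2\|g\|_2^2<\frac{2(B_*-\delta)}{2\beta+d},\qquad\Lambda\|g\|_\infty\ge(1-\delta)A_1\Big(\frac{2(B_*-\delta)\Lambda^{d/\beta}}{2\beta+d}\Big)^\rho.\tag{24}$$
The last expression tends to $C(\Lambda,0)$ as $\delta\to0$.

Choose points $a_1,\dots,a_M$ on a compact segment of the edge inside $V$, with spacing $Nh_n$ for a large fixed $N$. Thus $M\asymp h_n^{-1}$. The functions $g_j(x)=\psi_ng((x-a_j)/h_n)$ have disjoint supports. For coefficients $|c_j|\le K$,
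$$\Big[f_*+\sum_jc_jg_j\Big]\le\max\{K[g],\ [f_*]+cKN^{-\alpha}\}.\tag{25}$$
Indeed, a pair of points at distance at most $Nh_n/2$ meets at most one support, and if it meets one, both points lie in $V$. For more distant pairs the sum contributes at most $cKh_n^\alpha\le cKN^{-\alpha}|x-y|^\alpha$. For large $n$ these functions are densities exceeding $b$.

The next lemma is a form of the truncated second moment argument used in sup-norm testing (cf. Lepski and Tsybakov 2000).

**Lemma 8.** *Let $f_0=f_*+\sum_jc_jg_j$ with bounded coefficients, and let $f_j=f_0\pm\Lambda g_j$ with arbitrary signs. If events $E_j$ satisfy $\min_jP_{f_j}(E_j)\to1$, then $P_{f_0}(\bigcup_jE_j)\to1$.*

***Proof.*** Let $Z_j=\mathrm dP_{f_j}/\mathrm dP_{f_0}$. Under $f_j$, the variable $\log Z_j$ has variance $O(\log n)$ and mean at most
$$\Big(\frac{\Lambda^2\|g\|_2^2}{2(B_*-\delta)}+o(1)\Big)\log n.$$
By (24) there is $\gamma<1/(2\beta+d)$ with $\min_jP_{f_j}(Z_j\le n^\gamma)\to1$. Put
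$$S=M^{-1}\sum_jZ_j1_{E_j}1\{Z_j\le n^\gamma\}.$$
Then $\mathrm E_{f_0}S\to1$. The $g_j$ have disjoint supports and integral zero, so $\mathrm E_{f_0}Z_jZ_l=1$ for $j\ne l$. Hence $\mathrm E_{f_0}S^2\le1+n^\gamma/M\to1$, and $P_{f_0}(S>0)\to1$. □

***Proof of Theorem 2: lower risk bound.*** Take $\Lambda=(1+\delta)L$. As in Korostelev (1993), use the uniform prior on
$$f_\vartheta=f_*+L\sum_j\vartheta_jg_j,\qquad\vartheta\in\{-1,1\}^M.$$
By (25) these densities belong to $\Sigma(\beta,L,b)$. The likelihood factorizes over $j$. So the probability of recovering $\vartheta$ is maximized by the signs of
$$S_j=\sum_i\log\frac{f_*+Lg_j}{f_*-Lg_j}(X_i).$$

Under $f_\vartheta-\Lambda\vartheta_jg_j$, the variable $\vartheta_jS_j$ has variance $O(\log n)$ and mean
$$-2\delta L^2n\int g_j^2/f_*+o(\log n)\le-c'\log n.$$
Apply Lemma 8 with $E_j=\{\vartheta_jS_j<0\}$. It shows that the Bayes rule errs with probability tending to 1, uniformly in $\vartheta$.

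An estimator with sup-norm error less than $L\|g\|_\infty\psi_n$ determines $\vartheta$. Consequently
$$\sup_{\tilde f_n}\ \min_\vartheta P_{f_\vartheta}\big(\|\tilde f_n-f_\vartheta\|_\infty<L\|g\|_\infty\psi_n\big)\to0.$$
By (24), $L\|g\|_\infty$ exceeds any given $C'<C$ when $\delta$ is small. This proves the risk bound. Applied to the centre of a band, it also proves the assertion on coverage. □

***Proof of Theorem 3: lower risk bound.*** Let $K=R$ for the statement on $\hat f_n$, and $K=L$ for the statement on estimators satisfying (6). Take $\Lambda=L+K$ and
$$f_0=f_*-L\sum_jg_j\in\Sigma(\beta,L,b),\qquad f_j=f_0+\Lambda g_j.$$
By (25), $f_j\in\Sigma(\beta,K',b)$ for some fixed $K'<K$. In either case the estimator satisfies (6) on this class. For $\hat f_n$ this follows from Section 2 with $K'$ in place of $L$.

Let $x_j$ maximize $|g_j|$, and apply Lemma 8 with
$$E_j=\{|\tilde f_n(x_j)-f_j(x_j)|\le\delta\psi_n\}.$$
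With $P_{f_0}$-probability tending to 1, we obtain $\|\tilde f_n-f_0\|_\infty\ge(\Lambda\|g\|_\infty-\delta)\psi_n$. Letting $\delta\to0$ gives the constant $C(L+K,0)=(1+K/L)^{d/(2\beta+d)}C$. □

## Appendix: Analytic facts

**Lemma A.1.** *On a cube $Q$ of side $s$, for $0\le j\le m$ and $1\le p\le\infty$,*
$$s^j\sup_Q|D^jg|\le c\big(s^{-d/p}\|g\|_{L_p(Q)}+s^\beta[g]_Q\big).$$

***Proof.*** Rescale to $s=1$, subtract the Taylor polynomial, and use the equivalence of norms on polynomials of degree at most $m$. □

In particular, $\Sigma(\beta,R)$ is compact in $C^m(\mathcal X)$, and the constants $B_*$ and $A_k$ are finite. If $[g]\le c$ and $\|g\|_\infty\le s^\beta\le c$, then $|D^jg|\le cs^{\beta-j}$. If moreover $|g(x)|=s^\beta$, then $|g|\ge s^\beta/2$ on a dyadic cube of side $\asymp s$ containing $x$.

Say that a sequence $x_n\in\mathcal X$ has *type $k$* if $\min(x_{ni},1-x_{ni})/h_n$ tends to infinity for $k$ coordinates $i$ and is bounded for the others.

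**Lemma A.2.** *Let $x_n$ have type $k$ and let $[g_n]\le\Lambda$. Suppose that $\limsup\Delta_n^{-1}\int_{U_N(x_n)}g_n^2\le\kappa$ for every $N$. Then*
$$\limsup\psi_n^{-1}|g_n(x_n)|\le A_k(\Lambda^{d/\beta}\kappa)^\rho.$$

***Proof.*** By symmetry assume that the last $d-k$ coordinates of $x_n$ are $O(h_n)$. Let $y_n$ be obtained by setting them to zero. The domains of the functions $\psi_n^{-1}g_n(y_n+h_n\,\cdot)$ exhaust $\mathcal D_k$. By Lemma A.1, every subsequence has a further subsequence converging locally uniformly. The limit $g$ satisfies $[g]\le\Lambda$ and $\|g\|_2^2\le\kappa$. Rescaling the argument and the value of $g$ in (2) gives $\|g\|_\infty\le A_k(\Lambda^{d/\beta}\kappa)^\rho$. □

**Lemma A.3.** *The value $B_*$ is attained at a vertex of $\mathcal X$. Moreover, $A_{k-1}\ge2^\rho A_k$, so that $k^\rho A_k$ is maximal at $k=1$.*

***Proof.*** Let $f(x)=B_*$. Cut the cube by a coordinate hyperplane through $x$. On one of the parts the average of $f$ is at most 1. Stretch this part onto $\mathcal X$, which does not increase the seminorm. Then add a non-negative constant to restore the integral. Repeating this for each coordinate moves $x$ to a vertex.

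For the second assertion, cut $\mathcal D_k$ orthogonally to its $k$th axis through a point where $|g|$ is nearly maximal. One half carries at most half of $\|g\|_2^2$. Restrict $g$ to that half and rescale. Finally, $2(k-1)\ge k$ for $k\ge2$. □

**Lemma A.4.** *A density $f_*$ with the properties stated in Section 3 exists. The supremum (2) is unchanged if $g$ is required to have compact support and integral zero.*

***Proof.*** Start from a density with $f(0)=B_*$, and mix it with a small multiple of the uniform density. Then $[f]<L$ and $\min f>b$. Replace $f$ by $\int f((1-r)x+ry)p(y)\,\mathrm dy$, where $r$ is small and $p$ is a smooth density supported inside $\mathcal X$. This makes $f$ smooth without increasing $[f]$.

Let $a$ be an inner point of the edge close to 0, and let $P$ be the Taylor polynomial of degree $m$ of $f$ at $a$. Take a smooth $\varphi$ with $0\le\varphi\le1$, equal to 1 for $|u|\le1$ and to 0 for $|u|\ge2$. Put
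$$\varphi_N(x)=N^{-1}\sum_{j=N+1}^{2N}\varphi(2^j(x-a)),\qquad u_N=\varphi_N\cdot(f-P).$$
For $1\le j\le m+1$ we have $|D^j\varphi_N|\le cN^{-1}|x-a|^{-j}$. Hence
$$D^{m+1}u_N=\varphi_ND^{m+1}f+O(1/N),$$
while $u_N$ and $D^mu_N$ tend uniformly to 0. If $\alpha=1$, it follows that $[f-u_N]\le[f]+O(1/N)$. If $\alpha<1$, then $[u_N]\to0$. Near $a$ we have $f-u_N=P$. For large $N$, adding a small normalizing constant to $f-u_N$ gives $f_*$.

Now let $g$ be admissible in (2). Its derivatives up to order $m$ are bounded, by Lemma A.1. So $g_N=g\,\varphi(\cdot/N)$ satisfies $[g_N]\le1+O(N^{-\alpha})$. Subtract $r^dg_N(r\,\cdot)$. This function has the same integral as $g_N$, and its seminorm, $L_2$-norm and sup-norm tend to 0 with $r$. Multiplication by a factor close to 1 restores the constraints. □
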